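# Long Proximal Steps Change the Solution Selected by the Inertial Viscosity SP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial viscosity SP algorithm for convex bilevel optimization takes one outer gradient step of size $\varepsilon_n$, followed by two forward–backward steps with proximal parameter $c_n$ and relaxations $\beta_n,\gamma_n$. We ask how fast $c_n$ may grow when it is bounded away from zero and the relaxations keep each step stable. The answer depends on $\rho_n=\varepsilon_nc_n/(\beta_n+\gamma_n)$. If $\rho_n\to0$ and $c_n$ is bounded or increases slowly, the iterates converge strongly to the bilevel solution. If $\liminf\rho_n>0$, they fail to do so on one fixed planar problem. We also identify the limit when $c_n\to\infty$ and $\rho_n\to\rho\in(0,\infty)$, for slowly varying parameters and the outer objective $\omega=\frac12\|\cdot-a\|^2$. It minimizes $\omega+\rho P$ over the inner solutions, where $P$ is a curvature penalty. This last result assumes that a second-order limit defining $P$ exists, which holds for all finite-dimensional semialgebraic problems. For the lasso, $P$ is constant on the solution set and no bias occurs.

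**Keywords:** convex bilevel optimization; forward–backward algorithm; viscosity approximation; long steps; implicit bias

**MSC:** 47H09; 90C25; 65K10

## 1. Introduction

Bilevel models are used in learning and inverse problems to choose among the solutions of an underdetermined problem. In this work, we consider

$$\min_{x\in S_*}\omega(x),\qquad S_*=\operatorname{argmin}\,(f+g)\neq\varnothing, \tag{1}$$

on a real Hilbert space $H$. Here $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $\omega$ is $\sigma$-strongly convex with a Lipschitz gradient. We write $F=f+g$ and denote the solution of (1) by $x^\dagger$. The basic tool for the inner problem is the forward–backward operator

$$T_c=\operatorname{prox}_{cg}(I-c\nabla f).$$

In 2017, Sabach and Shtern [2] solved (1) by applying the viscosity method [3,4] to $T_c$ with $c\le 1/L$. Shehu et al. [5] then added inertia. In 2023, Janngam et al. [1] combined these ideas with the SP iteration [6]. Their method, IBiG-MSPA, reads

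$$
\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=y_n-s\alpha_n\nabla\omega(y_n),\\
w_n=(1-\beta_n)z_n+\beta_nT_{c_n}z_n,\\
x_{n+1}=(1-\gamma_n)w_n+\gamma_nT_{c_n}w_n.
\end{cases} \tag{2}
$$

Their Theorem 2 states no restriction on $c_n>0$. Its proof uses the nonexpansiveness of $T_{c_n}$, which is guaranteed only for $c_n\le2/L$. However, $c_n$ enters (2) only through relaxed steps, so smaller relaxations can compensate for a larger $c_n$. This suggests the following question.

*How fast may $c_n$ grow before (2) stops selecting $x^\dagger$, and what does it select instead?*

For the inner problem alone, long relaxed steps are known to be safe. Giselsson [7] allows $c<4/L$ under a suitable relaxation. Salzo [8] proves weak convergence when the products of step and relaxation stay uniformly below $2/L$ and both factors are bounded away from zero. This forces $c_n$ to be bounded. In continuous time, any fixed $c$ is admissible [9,10]. At the other extreme, $c=\infty$ formally gives the Frank–Wolfe method, whose iterates need not converge [11]. Recent diagonal methods for (1) [12–14] use bounded steps without under-relaxation. We know of no selection theorem that allows $c_n\to\infty$.

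In this paper, we show that selection is governed by

$$\rho_n=\frac{s\alpha_nc_n}{\beta_n+\gamma_n}.$$

Under the stability and regularity conditions of Section 3, the method selects $x^\dagger$ when $\rho_n\to0$ (Theorem 1), and it can fail when $\liminf\rho_n>0$ (Theorem 2). For example, suppose that $\alpha_n\asymp1/n$, $c_n=c_1n^k$ with $k\ge0$, and $\beta_n+\gamma_n\asymp1/c_n$. Then selection is guaranteed exactly when $k<1/2$. At the threshold, for $\omega=\frac12\|\cdot-a\|^2$ and problems that have a second-order limit, the iterates still converge strongly. Their limit minimizes $\omega$ plus a curvature penalty (Theorem 3).

Some ideas are borrowed. Our energy, a squared distance plus a multiple of function values, follows [8–10], with a Moreau envelope added because the outer step may leave $\operatorname{dom}g$. Selection through epi-limits of rescaled functions goes back to Attouch [15]. Curvature penalties caused by displaced gradients are known for sharpness-aware minimization [16], where the displacement is deliberate.

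Section 2 collects the tools and Section 3 proves the main results. Section 4 treats the classification model of [1], Section 5 gives an example in closed form, and Section 6 concludes.

## 2. Preliminaries

Fix $x^*\in S_*$. Subtract from $f$ its tangent at $x^*$, add this tangent to $g$, and subtract $\min F$ from the new $g$. This does not change $T_c$, and the result does not depend on $x^*$. We may therefore assume throughout that

$$f\ge0,\qquad g\ge0,\qquad S_*=\{f=0\}\cap\{g=0\}.$$

If $\varphi\ge0$ has a $\Lambda$-Lipschitz gradient, the descent lemma gives

$$\|\nabla\varphi\|^2\le2\Lambda\varphi,\qquad |\sqrt{\varphi(x)}-\sqrt{\varphi(y)}|\le\sqrt{\Lambda/2}\,\|x-y\|. \tag{3}$$

The Moreau envelope $g^\mu(x)=\min_u\{g(u)+\|x-u\|^2/(2\mu)\}$ is convex and has a $1/\mu$-Lipschitz gradient [17]. It satisfies $0\le g^\mu\le g$ and has the same zeros as $g$. Replacing $g$ by an affine minorant shows that

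$$g^\mu(x)\ge g(p)+\langle e,x-p\rangle-\tfrac\mu2\|e\|^2\qquad\text{for } e\in\partial g(p). \tag{4}$$

**Definition 1.** *Functions $\varphi_\eta$ Mosco-converge to $\varphi$ as $\eta\downarrow0$ if the following hold for every positive sequence $\eta_k\to0$:*

1. *$u_k\rightharpoonup p$ implies $\liminf\varphi_{\eta_k}(u_k)\ge\varphi(p)$;*
2. *every $p$ is the strong limit of points $u_k$ with $\varphi_{\eta_k}(u_k)\to\varphi(p)$.*

In $\mathbb R^d$, this is epi-convergence [18]. A Mosco limit of convex functions is convex and lower semicontinuous.

**Lemma 1.** *Let $E_n\ge0$, $0<\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Suppose that $E_{n+1}\le E_n-\varepsilon_n\Gamma_n$ for large $n$, with $\Gamma_n$ bounded below. Let $\chi,\chi'>0$ be such that, for large $n$, $E_n\ge\chi$ implies $\Gamma_n\ge\chi'$. Then $\limsup E_n\le\chi$.*

**Proof.** Since $\sum\varepsilon_n=\infty$, we have $E_n<\chi$ infinitely often. The sequence decreases while it is above $\chi$, and it increases by at most $O(\varepsilon_n)$ in one step. $\square$

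The next estimate has constants that do not deteriorate as $c$ grows.

**Lemma 2.** *Let $f,g\ge0$ be convex, with $\nabla f$ $L$-Lipschitz and $g$ proper and lower semicontinuous. Let $\delta\in(0,1)$, $\beta\in[0,1]$ and*

$$\beta cL\le2-2\delta,\qquad A\ge2c/\delta,\qquad 0<\mu\le\delta c/2.$$

*For $q\in\operatorname{dom}g$, set $\Psi=f+g^\mu$ and $E=\frac12\|\cdot-q\|^2+A\Psi$. Then, for all $x\in H$ and $v=T_cx-x$,*

$$E(x+\beta v)-E(x)\le-\beta(c-2L\mu A)\Psi(x)+\beta cF(q)-\tfrac\beta2\|v\|^2. \tag{5}$$

**Proof.** Put $p=T_cx$, $e=-v/c-\nabla f(x)\in\partial g(p)$ and

$$\Delta=g^\mu(x)-g(p)-\langle\nabla f(x),v\rangle .$$

By the convexity of $f$ and $g$,

$$
\begin{aligned}
\langle v,x-q\rangle&=-c\langle\nabla f(x),x-q\rangle-c\langle e,p-q\rangle+c\langle e,v\rangle\\
&\le c\,(\Delta-\Psi(x)+F(q))-\|v\|^2 .
\end{aligned}
$$

Hence

$$\tfrac12\|x+\beta v-q\|^2\le\tfrac12\|x-q\|^2+\beta c(\Delta-\Psi(x)+F(q))-\tfrac\beta2\|v\|^2. \tag{6}$$

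The descent lemma and the inequality $g^\mu(x+\beta v)\le(1-\beta)g^\mu(x)+\beta g(p)$ give

$$\Psi(x+\beta v)\le\Psi(x)-\beta\Delta+(1-\delta)\beta\|v\|^2/c. \tag{7}$$

By (3), $\frac12\|e\|^2\le\|v\|^2/c^2+2L\Psi(x)$. Thus (4) yields

$$\Delta\ge\|v\|^2/c-\tfrac\mu2\|e\|^2\ge(1-\tfrac\delta2)\|v\|^2/c-2L\mu\Psi(x). \tag{8}$$

Add $A$ times (7) to (6), and use (8) in the term $-(A-c)\beta\Delta$. The resulting coefficient of $\beta\|v\|^2/c$ is $c(1-\delta/2)-A\delta/2\le0$. This proves (5). $\square$

## 3. The Method and Its Limit

We study (2) with arbitrary $s>0$ and $x_0,x_1\in H$. In [1], $\theta_n$ is the FISTA coefficient, truncated so that

$$\|y_n-x_n\|\le\alpha_n\tau_n.$$

This bound is the only property of $\theta_n$ that we use. Set

$$\varepsilon_n=s\alpha_n,\qquad b_n=\beta_n+\gamma_n,\qquad \eta_n=\varepsilon_n/b_n,\qquad\rho_n=c_n\eta_n .$$

We assume the following conditions.

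- **(A1)** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\tau_n\to0$.
- **(A2)** $\beta_n,\gamma_n\in[0,1]$, $b_n>0$, $\inf c_n>0$ and $\limsup Lc_n\max\{\beta_n,\gamma_n\}<2$.

The constant 2 is the usual stability limit. Indeed, for $g=0$, $f(x)=Lx^2/2$ and $\beta_n=\gamma_n$, the two relaxed steps multiply the iterate by $(1-\beta_nc_nL)^2$. Unlike [1], we allow $\beta_n\to0$, as (A2) requires when $c_n\to\infty$.

In the proofs, $n$ is large and $M$ denotes constants independent of $n$. We fix $\delta\in(0,1)$ with $\limsup Lc_n\max\{\beta_n,\gamma_n\}<2-2\delta$. Note that $b_nc_n=O(1)$.

The following theorem gives strong convergence with possibly unbounded proximal parameters.

**Theorem 1.** *Assume (A1) and (A2). Suppose that either $\sup c_n<\infty$ or $c_{n+1}\le(1+o(b_n))c_n$. If $\rho_n\to0$, then $x_n\to x^\dagger$ strongly.*

**Proof.** Put $A_n=(2/\delta)\sup_kc_k$ in the first case and $A_n=2c_n/\delta$ in the second. In both cases,

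$$2c_n/\delta\le A_n\le Mc_n,\qquad A_{n+1}\le(1+o(b_n))A_n.$$

Fix $\mu>0$ so that $\mu\le\delta c_n/2$ and $4L\mu A_n\le c_n$ for all $n$. Let $\Psi=f+g^\mu$ and $E_n=\frac12\|\cdot-x^\dagger\|^2+A_n\Psi$.

We first treat the two relaxed steps. Write $v=T_{c_n}z_n-z_n$ and $v'=T_{c_n}w_n-w_n$. Two applications of Lemma 2 with $q=x^\dagger$ give $E_n(x_{n+1})\le E_n(z_n)-D_n$, where

$$2D_n=\beta_n\big(c_n\Psi(z_n)+\|v\|^2\big)+\gamma_n\big(c_n\Psi(w_n)+\|v'\|^2\big).$$

For $x\in\{z_n,x_{n+1}\}$ and $x'\in\{z_n,w_n\}$, (3) gives

$$\Psi(x)\le2\Psi(x')+M(\beta_n\|v\|^2+\gamma_n\|v'\|^2).$$

Multiply this by $\beta_nc_n$ for $x'=z_n$ and by $\gamma_nc_n$ for $x'=w_n$, and add. We obtain $b_nc_n\Psi(x)\le MD_n$. So there is $\kappa\in(0,1/4]$ with $D_n\ge2\kappa b_nA_n(\Psi(z_n)+\Psi(x_{n+1}))$. The last term absorbs the increase of $A_n$, and hence

$$E_{n+1}(x_{n+1})\le\tfrac12\|z_n-x^\dagger\|^2+(1-2\kappa b_n)A_n\Psi(z_n). \tag{9}$$

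Next, we treat the outer step. Let $d_n=\|x_n-x^\dagger\|$. We have $z_n=x_n-\varepsilon_n\nabla\omega(x_n)+o(\varepsilon_n)$, so $\|z_n-x_n\|\le M\varepsilon_n(1+d_n)$. Strong convexity and (3) give

$$
\begin{aligned}
\tfrac12\|z_n-x^\dagger\|^2&\le\tfrac12d_n^2-\sigma\varepsilon_nd_n^2-\varepsilon_n\langle\nabla\omega(x^\dagger),x_n-x^\dagger\rangle+o(\varepsilon_n)(1+d_n^2),\\
\Psi(z_n)&\le(1+\kappa b_n)\Psi(x_n)+M\varepsilon_n^2(1+d_n^2)/b_n .
\end{aligned}
$$

Since $\rho_n\to0$, we have $A_n\varepsilon_n^2/b_n\le M\rho_n\varepsilon_n=o(\varepsilon_n)$ and $\eta_n\to0$. Substitution into (9) therefore gives

$$E_{n+1}(x_{n+1})\le E_n(x_n)-\varepsilon_n\big[\sigma E_n(x_n)+B_n-o(1)\big],$$

where

$$B_n=\frac\sigma4d_n^2+\frac{\kappa A_n}{2\eta_n}\Psi(x_n)+\langle\nabla\omega(x^\dagger),x_n-x^\dagger\rangle .$$

Along any subsequence on which $B_n<0$, the points $x_n$ are bounded and $\Psi(x_n)\to0$. Their weak cluster points thus lie in $S_*$, where $\langle\nabla\omega(x^\dagger),\cdot-x^\dagger\rangle\ge0$. It follows that $\liminf B_n\ge0$. Lemma 1, applied for every $\chi>0$, gives $E_n(x_n)\to0$. $\square$

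To show that the condition on $\rho_n$ is sharp, we use one problem in $\mathbb R^2$, with points $x=(t,r)$. Let $h(\varrho)=(3+6\varrho^2-\varrho^4)/8$ for $0\le\varrho\le1$ and $h(\varrho)=\varrho$ for $\varrho\ge1$. Define

$$f(x)=\tfrac{2L}3\big(h(\|x\|)-t\big),\qquad g=\iota_{\{r=0\}},\qquad \omega(x)=\tfrac12\|x-(2,1)\|^2, \tag{10}$$

where $\iota$ denotes an indicator function. Both $h''(\varrho)$ and $h'(\varrho)/\varrho$ lie in $[0,3/2]$. Hence $f$ is convex and $\nabla f$ is $L$-Lipschitz. The Hessian of $f$ is also Lipschitz. Since $h(\varrho)-\varrho=(1-\varrho)^3(3+\varrho)/8$ on $[0,1]$, we have $S_*=\{(t,0):t\ge1\}$ and $x^\dagger=(2,0)$.

**Theorem 2.** *Assume (A1) and (A2). If $x_n\to x^\dagger$ on problem (10) for some initial points, then*

$$\frac{\sum_{n\le N}b_n/c_n}{\sum_{n\le N}\varepsilon_n}\to\infty\qquad(N\to\infty).$$

*In particular, if $\liminf\rho_n>0$, then no initial points give $x_n\to x^\dagger$.*

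**Proof.** Write $x_n=(t_n,r_n)$, and let $r_n'$ and $r_n''$ be the second coordinates of $z_n$ and $w_n$. We have $T_c(t,r)=(t-c\,\partial_tf(t,r),0)$. If $x_n\to x^\dagger$, then

$$z_n-x_n=\varepsilon_n\big((0,1)+o(1)\big).$$

Also $w_n\to x^\dagger$, because $\beta_nc_n$ is bounded and $\nabla f(x^\dagger)=0$. Near $x^\dagger$,

$$-\partial_tf(x)=\frac{2L}3\cdot\frac{r^2}{\|x\|(\|x\|+t)}\ge\frac{Lr^2}{16}.$$

Therefore

$$
\begin{aligned}
t_{n+1}-t_n&\ge\tfrac L{16}c_n(\beta_nr_n'^2+\gamma_nr_n''^2)+o(\varepsilon_n),\\
r_{n+1}-r_n&=(1+o(1))\varepsilon_n-\beta_nr_n'-\gamma_nr_n''.
\end{aligned}
$$

Put $\Sigma_N=\sum_{n\le N}\varepsilon_n\to\infty$. Since $x_n$ is bounded, summation gives

$$\sum_{n\le N}c_n(\beta_nr_n'^2+\gamma_nr_n''^2)=o(\Sigma_N),\qquad\sum_{n\le N}(\beta_nr_n'+\gamma_nr_n'')=(1+o(1))\Sigma_N .$$

By the Cauchy–Schwarz inequality, $(1+o(1))\Sigma_N^2\le o(\Sigma_N)\sum_{n\le N}b_n/c_n$. This proves the first assertion. The second follows from $b_n/c_n=\varepsilon_n/\rho_n$. $\square$

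**Corollary 1.** *Assume (A1) and (A2), with $\alpha_n\asymp n^{-i}$, $b_n\asymp n^{-j}$ and $c_n=c_1n^k$, where $0<i\le1$ and $0\le k\le j$. Then (2) converges to $x^\dagger$ on every problem (1) if and only if $j+k<i$.*

**Proof.** We have $\rho_n\asymp n^{j+k-i}$. If $j+k<i$, then $j<1$, so $c_{n+1}/c_n=1+O(1/n)=1+o(b_n)$ and Theorem 1 applies. Otherwise, Theorem 2 applies. $\square$

We next determine the limit at the threshold. Let $\omega=\frac12\|\cdot-a\|^2$ and, with $f,g$ normalized as in Section 2, define

$$\Phi_\eta(u)=(1+\eta)\,f\Big(\frac{u+\eta a}{1+\eta}\Big)+g(u).$$

The first term is a perspective function, so $\Phi_\eta(u)$ is jointly convex in $(\eta,u)$. We use the following assumption.

- **(A3)** The functions $\eta^{-2}\Phi_\eta$ Mosco-converge to a function $P$ as $\eta\downarrow0$.

For $p\in S_*$, smoothness gives $\eta^{-2}\Phi_\eta(p)\le\frac L2\|p-a\|^2$. Thus $P$ is finite on $S_*$. By lower semicontinuity of $f$ and $g$, it equals $+\infty$ elsewhere. We call $P$ the *curvature penalty*. The next result explains the name and shows that (A3) is mild.

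**Proposition 1.** *Let $H=\mathbb R^d$. Then (A3) holds in each of the following cases.*

1. *The functions $f$ and $g$ are semialgebraic.*
2. *The function $f$ has a locally Lipschitz Hessian and $g$ is polyhedral.*

*In the second case, for $p\in S_*$,*

$$P(p)=\min_{\xi:\,F'(p;\xi)=0}\ \tfrac12\big\langle\nabla^2f(p)(\xi-p+a),\,\xi-p+a\big\rangle. \tag{11}$$

**Proof.** (1) The epigraphs of $\eta^{-2}\Phi_\eta$ form a semialgebraic family with a common point. The distance from any fixed point to these sets is a bounded semialgebraic function of $\eta$. By the monotonicity theorem [19], it has a limit as $\eta\downarrow0$. Hence the inner and outer limits of the epigraphs coincide, which is epi-convergence.

(2) Translate so that $a=0$. Outside $S_*$ the limit is $+\infty$, so fix $p\in S_*$. Put $Q=\nabla^2f(p)$ and $\mathcal C=\{\xi:g'(p;\xi)=0\}$. This polyhedral cone is the feasible set in (11), so the minimum $k$ is attained at some $\xi^*$. With $\zeta=\xi^*-p$, optimality gives

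$$\langle Q\zeta,\xi\rangle\ge0\quad(\xi\in\mathcal C),\qquad\langle Q\zeta,\xi^*\rangle=0,\qquad\langle Q\zeta,p\rangle=-2k .$$

For small $\eta$, we have $g(p+\eta\xi^*)=0$. Taylor's formula then gives $\Phi_\eta(p+\eta\xi^*)=\eta^2k+o(\eta^2)$. This proves condition 2 of Definition 1.

Now let $u\to p$ as $\eta\to0$. Bound $f$ below by its tangent at $p+\eta\zeta$, where the gradient is $\eta Q\zeta+O(\eta^2)$. This yields

$$
\begin{aligned}
(1+\eta)f\Big(\frac u{1+\eta}\Big)&\ge-\eta^2k+\eta\langle Q\zeta,u-p-\eta p\rangle+o(\eta^2)\\
&=\eta^2k+\eta\langle Q\zeta,u-p\rangle+o(\eta^2).
\end{aligned}
$$

By Hoffman's bound [20], there is $\kappa>0$ with

$$g(u)\ge g'(p;u-p)\ge\kappa\operatorname{dist}(u-p,\mathcal C).$$

Also $\langle Q\zeta,u-p\rangle\ge-\|Q\zeta\|\operatorname{dist}(u-p,\mathcal C)$. Hence $\Phi_\eta(u)\ge\eta^2k+o(\eta^2)$, which proves condition 1. $\square$

**Theorem 3.** *Let $\omega=\frac12\|\cdot-a\|^2$ and assume (A1)–(A3). Suppose that $c_n\to\infty$, $\rho_n\to\rho\in(0,\infty)$ and*

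$$c_{n+1}/c_n=1+O(\alpha_n),\qquad\eta_{n+1}/\eta_n=1+O(\alpha_n). \tag{12}$$

*Then $x_n$ converges strongly to the unique minimizer $\bar x$ of $J=\omega+\rho P$ over $S_*$.*

**Proof.** Translate so that $a=0$. We omit the index $n$ from $\beta,\gamma,b,c,\varepsilon,\eta$. The hypotheses give

$$b\to0,\qquad\eta\to0,\qquad\varepsilon=o(b),\qquad bc=O(1),\qquad c\varepsilon=\rho_nb\to0 .$$

Fix $\nu\in(0,1/2)$, to be chosen in Step 4, and put $\mu=\delta\nu/(4L)$ and $A_n=2c_n/\delta$. Constants may depend on $\nu$.

*Step 1. A change of variables.* Define

$$f_n(u)=(1+\eta)f\Big(\frac u{1+\eta}\Big)+\frac{\eta\|u\|^2}{2c(1+\eta)},\qquad F_n=f_n+g,\qquad\Psi_n=f_n+g^\mu .$$

Then $f_n\ge0$ is convex, and $\nabla f_n$ is $L$-Lipschitz once $c\ge1/L$. For $u=(1+\eta)x$, we have

$$u-c\nabla f_n(u)=x-c\nabla f(x).$$

Thus $\widetilde T=\operatorname{prox}_{cg}(I-c\nabla f_n)$ satisfies $\widetilde T((1+\eta)x)=T_cx$. Put

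$$u_n=(1+\eta)x_n,\quad\hat z=(1+\eta)z_n,\quad\hat w=(1+\eta)w_n,\quad v=\widetilde T\hat z-\hat z,\quad v'=\widetilde T\hat w-\hat w .$$

The iteration becomes

$$
\begin{aligned}
\hat z&=(1-\varepsilon)u_n+o(\varepsilon),\\
\hat w&=(1+\beta\eta)\hat z+(1+\eta)\beta v,\\
(1+\eta)x_{n+1}&=(1+\gamma\eta)\hat w+(1+\eta)\gamma v'.
\end{aligned}
$$

Set $\tilde\beta=(1+\gamma\eta)(1+\eta)\beta$ and $\tilde\gamma=(1+\eta)\gamma$, and let

$$u'=u_n+\tilde\beta v,\qquad u''=u'+\tilde\gamma v',\qquad R=1+\|u_n\|.$$

The operator $T_c$ is $(1+cL)$-Lipschitz and fixes $x^\dagger$. Hence $\|v\|+\|v'\|\le McR$ and $\|u'\|+\|u''\|\le MR$. Moreover,

$$(1+\beta\eta)(1+\gamma\eta)(1-\varepsilon)=1+O(\varepsilon^2),$$

and $\eta_{n+1}-\eta_n=o(\varepsilon)$ by (12). It follows that

$$
\begin{gathered}
\|\hat z-u_n\|+\|\hat w-u'\|\le M\varepsilon R,\\
\|(1+\eta)x_{n+1}-u''\|+\|u_{n+1}-u''\|=o(\varepsilon)R .
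\end{gathered} \tag{13}
$$

*Step 2. Slowly moving comparison points.* Let $\ell_k=(1+\nu)^{-k}$. By (A3), there are $\bar q_k\to\bar x$ with $\ell_k^{-2}\Phi_{\ell_k}(\bar q_k)\to P(\bar x)$. Let $q(\cdot)$ be the piecewise affine curve with $q(\ell_k)=\bar q_k$, and put $q_n=q(\eta_n)$.

The slope of this curve at $\eta$ is $o(1/\eta)$. Thus (12) gives

$$q_n\to\bar x,\qquad\|q_{n+1}-q_n\|=o(\varepsilon). \tag{14}$$

Joint convexity gives $\Phi_\eta(q_n)\le((1+\nu)^2P(\bar x)+o(1))\eta^2$. Consequently,

$$\frac c\eta F_n(q_n)\le(1+\nu)^2J(\bar x)+o(1). \tag{15}$$

*Step 3. The energy inequality.* Let $E_n=\frac12\|\cdot-q_n\|^2+A_n\Psi_n$. Lemma 2, applied to $(f_n,g)$, gives

$$E_n(\hat z+\tilde\beta v)-E_n(\hat z)\le-(1-\nu)\tilde\beta c\Psi_n(\hat z)+\tilde\beta cF_n(q_n)-\tfrac12\tilde\beta\|v\|^2, \tag{16}$$

and the same inequality with $(\hat w,\tilde\gamma,v')$ in place of $(\hat z,\tilde\beta,v)$. Put

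$$Z=bc\Psi_n(u_n)+\tilde\beta\|v\|^2+\tilde\gamma\|v'\|^2+\varepsilon R^2 .$$

We make three replacements, each with error $o(1)Z$.

(a) The gradient of $E_n$ is $Mc$-Lipschitz. By (13), the left sides of the two inequalities may be replaced by $E_n(u')-E_n(u_n)$ and $E_n(u'')-E_n(u')$. The error is at most

$$Mc\varepsilon R(\tilde\beta\|v\|+\tilde\gamma\|v'\|)\le M(c^2b\varepsilon)^{1/2}Z=o(1)Z .$$

(b) The points $\hat z,\hat w,u''$ lie within distance $d=M(\varepsilon R+\tilde\beta\|v\|+\tilde\gamma\|v'\|)$ of $u_n$, and $bcd^2\le M(\varepsilon+b)Z$. By (3), the value of $bc\Psi_n$ at each of these points differs from $bc\Psi_n(u_n)$ by $o(1)Z$.

(c) We replace $E_n(u'')$ by $E_{n+1}(u_{n+1})$. By (13) and (14), the squared distance increases by at most $o(\varepsilon)R^2$. For the other term, note that

$$f_n((1+\eta)x)=(1+\eta)\Big[f(x)+\frac{\eta}{2c}\|x\|^2\Big].$$

By (12), this expression changes by a factor $1+o(b)$ when $n$ increases by one. Together with (3) and (13), this gives

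$$A_{n+1}\Psi_{n+1}(u_{n+1})\le(1+o(b))A_n\big(\sqrt{\Psi_n(u'')}+o(\varepsilon)R\big)^2 .$$

The right side exceeds $A_n\Psi_n(u'')$ by at most

$$o(1)\big[bc\Psi_n(u'')+c\varepsilon R\sqrt{\Psi_n(u'')}+c\varepsilon^2R^2\big].$$

This is $o(1)Z$ by (b), because $c\varepsilon R\sqrt{\Psi_n}=\sqrt{\rho_n}\,\sqrt{bc\Psi_n}\,\sqrt\varepsilon R$.

Now let $G_n=(c/\eta)\Psi_n(u_n)$. Then $bc\Psi_n(u_n)=\varepsilon G_n$ and $G_n\ge\|u_n\|^2/4$, so $R^2\le2+8G_n$. Also $\tilde\beta+\tilde\gamma=(1+o(1))b$. Add the two inequalities of type (16), make the replacements and use (15). The negative terms absorb the errors, and we obtain

$$
\begin{gathered}
E_{n+1}(u_{n+1})\le E_n(u_n)-\varepsilon\Gamma_n,\\
\Gamma_n=(1-2\nu)G_n-(1+\nu)^2J(\bar x)-\nu .
\end{gathered} \tag{17}
$$

*Step 4. Identification of the limit.* Given $\chi>0$, choose $\nu$ so small that

$$\frac{1-2\nu}{1+\nu}(J(\bar x)+\chi)-(1+\nu)^2J(\bar x)-\nu>\frac\chi2. \tag{18}$$

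We claim that, for large $n$, $E_n(u_n)\ge\chi$ implies $\Gamma_n\ge\chi/2$.

Suppose this fails along a subsequence. Then $G_n$ and $u_n$ are bounded along it, and we may assume $u_n\rightharpoonup p$. Since $A_n\Psi_n(u_n)=2\eta G_n/\delta\to0$, we have

$$\liminf\tfrac12\|u_n-\bar x\|^2\ge\chi .$$

Let $\tilde u_n=\operatorname{prox}_{\mu g}u_n$. Then $\|u_n-\tilde u_n\|^2\le2\mu\Psi_n(u_n)\to0$, so $\tilde u_n\rightharpoonup p$. Apply (3) to the first term of $\Phi_\eta$ and use the Cauchy–Schwarz inequality. This gives

$$\Phi_\eta(\tilde u_n)\le(1+L\mu)\Big[(1+\eta)f\Big(\frac{u_n}{1+\eta}\Big)+g^\mu(u_n)\Big].$$

Since $L\mu\le\nu$ and eventually $\eta\le\nu$, it follows that

$$(1+\nu)G_n\ge\rho_n\eta^{-2}\Phi_\eta(\tilde u_n)+\tfrac12\|u_n\|^2 .$$

Expand $\|u_n\|^2$ around $\bar x$, and use (A3) and the optimality condition $-\bar x\in\rho\,\partial P(\bar x)$. We get

$$(1+\nu)\liminf G_n\ge\rho P(p)+\tfrac12\|\bar x\|^2+\langle\bar x,p-\bar x\rangle+\chi\ge J(\bar x)+\chi .$$

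By (18), $\liminf\Gamma_n>\chi/2$, a contradiction. This proves the claim.

Lemma 1 and (17) now give $\limsup\frac12\|u_n-\bar x\|^2\le\chi$. The sequence $u_n$ does not depend on $\chi$, so $u_n\to\bar x$. Hence $x_n\to\bar x$. $\square$

## 4. Applications with Classification Problems

In [1], an extreme learning machine [21] with hidden-layer matrix $\mathbf H$ and targets $\mathbf T$ is trained by solving (1) with

$$f(K)=\|\mathbf HK-\mathbf T\|_2^2,\qquad g(K)=\lambda\|K\|_1,\qquad\omega(K)=\tfrac12\|K\|_2^2. \tag{19}$$

The experiments there use $\beta_n=\gamma_n=1/2$ and $c_n=1/L$. With these relaxations, Theorem 1 covers every sequence satisfying $\inf c_n>0$ and $\limsup c_n<4/L$. This is twice the nonexpansive range. If the relaxations vanish, Theorem 1 permits $c_n\to\infty$. For this model, selection is also correct at the threshold.

**Corollary 2.** *Let $H=\mathbb R^d$, let $g$ be polyhedral, and let $f(x)=\phi(\mathbf Hx)$ up to an affine term, where $\phi$ is strictly convex with a locally Lipschitz Hessian. Under the conditions of Theorem 3 on $\omega$ and the parameters, $x_n\to x^\dagger$ for every $\rho\in(0,\infty)$. This applies to (19) and to $\ell_1$-regularized logistic regression.*

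**Proof.** Proposition 1 gives (A3) and (11). By strict convexity, $\mathbf Hp$ is the same for all $p\in S_*$. Hence $Q=\nabla^2f(p)$ does not depend on $p\in S_*$, and $Q(p-p')=0$ for $p,p'\in S_*$.

With $g$ normalized, the feasible directions in (11) are $\xi=t(q-p)$ with $t\ge0$ and $g(q)=0$. The direction $\xi'=t(q-p')$ is feasible at $p'$, and $(\xi-p)-(\xi'-p')\in\ker Q$. Thus $P(p')\le P(p)$. By symmetry, $P$ is constant on $S_*$, so $\bar x=x^\dagger$. $\square$

## 5. Numerical Example

The values in this section are exact consequences of the theorems, not simulations. Consider problem (10). At $p=(t,0)\in S_*$, we have $\nabla^2f(p)=\frac{2L}3\operatorname{diag}(0,1/t)$, and the feasible directions in (11) are horizontal. Hence $P(t,0)=L/(3t)$. The limit in Theorem 3 is therefore $(\bar t,0)$, where

$$\bar t^{\,2}(\bar t-2)=\rho L/3 .$$

It differs from $x^\dagger=(2,0)$ for every $\rho>0$, and its distance from $x^\dagger$ is unbounded as $\rho\to\infty$.

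For $k\ge0$ and any $\tau_n\to0$, choose

$$s=\frac12,\qquad\alpha_n=\frac2{n+2},\qquad\beta_n=\gamma_n=\frac1{6(n+2)^k},\qquad c_n=\frac{9(n+2)^k}L .$$

The effective step $\beta_nc_n=3/(2L)$ is the same for every $k$, while $\rho_n=27(n+2)^{2k-1}/L$. Table 1 shows the outcome for arbitrary initial points.

**Table 1.** Behavior of (2) on problem (10).

| Exponent | Limit of $\rho_n$ | Behavior of $x_n$ | Result used |
|---|---|---|---|
| $0\le k<1/2$ | $0$ | converges to $(2,0)=x^\dagger$ | Theorem 1 |
| $k=1/2$ | $27/L$ | converges to $(3,0)\in S_*$ | Theorem 3 |
| $k>1/2$ | $\infty$ | does not converge to $x^\dagger$ | Theorem 2 |

In the middle row, the method is stable and converges to an inner solution, but this solution does not solve the bilevel problem.

## 6. Conclusions

We showed that stability alone does not ensure correct selection by the inertial viscosity SP algorithm. Under (A1), (A2) and the regularity condition of Theorem 1, the proximal parameters may be unbounded as long as $\alpha_nc_n=o(\beta_n+\gamma_n)$. For power-law parameters, this condition is also necessary. At the threshold, under the hypotheses of Theorem 3, the algorithm minimizes the outer objective plus a curvature penalty. That penalty is constant on the solution set of the lasso.

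Two cases are not settled here. We have not identified the limit at the threshold for outer objectives other than $\frac12\|\cdot-a\|^2$. When $\rho_n\to\infty$, we have proved that selection can fail but have not described the iterates in general.
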